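\documentclass[letter,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\RR}{\mathbb{R}}

\title{\LARGE \bf Worst-case Closed-loop Risk for Receding-horizon Stochastic Model Predictive Control with Time-invariant Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic model predictive control (SMPC) is considered for linear systems with time-invariant random parameters, Gaussian noise, and unconstrained inputs, when the parameter prior is reused at every step. For a half-space chance constraint, the worst-case closed-loop violation probability is determined exactly, over all plants whose constrained row lies in a given polynomial chaos space. It is approached in the long run by stable single-input plants on which SMPC is always feasible. With the Cantelli approximation at level $\varepsilon$, all protection can be lost exactly where the Christoffel function of the prior is below $\varepsilon$. With the exact chance constraint, an atomless prior, and an expansion of order at least two, the worst case equals one for every $\varepsilon$.
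\end{abstract}

\section{Introduction}

Chance constraints allow a predictive controller to accept a small risk $\varepsilon$ of constraint violation in return for better performance. For systems with time-invariant random parameters, a common design propagates the parameter distribution by polynomial chaos (PC), imposes chance constraints on the predictions, and restarts from the measured state at every step \cite{psm,mes14,survey}. Paulson, Streif, and Mesbah \cite{psm} developed this design for linear systems with Gaussian noise. Their stability analysis concerns the unconstrained controller, and closed-loop constraint satisfaction is assessed by simulation. This paper determines what can be guaranteed for the constrained controller.

Existing guarantees on closed-loop constraint satisfaction fall into two groups. In the first, the uncertainty is independent over time, whether it is additive \cite{koh23,bar25} or parametric \cite{sch14,lor17}. In the second, constant parameters are treated robustly and only the noise is treated probabilistically \cite{arc22}. Neither group covers \cite{psm}. There the measured state depends on the true parameter, whereas each new prediction treats the two as independent. A different failure of predicted certificates, caused by random input losses, is studied in \cite{tro26}.

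The static side of this issue is well understood. Convex risk constraints correspond to uncertainty sets \cite{ber09}. A bound that holds in each fixed direction must be widened if the direction depends on the outcome \cite{sch53}, and the set needed for fixed decisions can be much smaller than a confidence region \cite{gup19}. The upper bound below uses these ideas. They leave open whether a linear plant and an optimizing controller can actually produce the worst direction, and keep producing it.

The main result shows that they can. SMPC is formulated with a general constraint back-off (Section~\ref{sec:problem}), and its worst-case closed-loop risk is expressed through the convex conjugate of the back-off (Section~\ref{sec:risk}). In the matching construction, the controller rectifies zero-mean noise into a persistent bias, and the plant turns this bias into the worst state for its own parameter. The formula is then evaluated for the Cantelli and exact chance constraints (Section~\ref{sec:cons}). It follows that a back-off guarantees risk $\varepsilon$ on the whole plant class if and only if it is robust over a set of probability at least $1-\varepsilon$. A four-state example with one uniform parameter illustrates the effect (Section~\ref{sec:case}).

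\subsection*{Notation}

$\E$ and $\PP$ denote expectation and probability; $|\cdot|$ is the Euclidean norm; $\|x\|_Q^2:=x^\top Qx$; $\otimes$ is the Kronecker product; $\Phi$ is the standard normal distribution function, with $\Phi(+\infty)=1$; and $\chi^2_r$ is a chi-squared variable with $r$ degrees of freedom. A prime, as in $\theta'$, marks an independent copy.

\section{Problem Statement}
\label{sec:problem}

Consider the system
\begin{equation}\label{sys}
x^+=A(\theta)x+B(\theta)u+Fw .
\end{equation}
The state is measured and the input is unconstrained. The parameter $\theta$ is drawn once from a known prior. The noise $w\sim\mathcal N(0,\Sigma)$ is i.i.d. and independent of $\theta$. The state constraint is $c^\top x\le d$ with $d>0$, and $\varepsilon\in(0,1)$ is the intended risk.

Let $\varphi(\theta)\in\RR^r$ collect the nonconstant elements of an orthonormal PC basis, so that $\E[\varphi]=0$ and $\E[\varphi\varphi^\top]=I$. All moments of $\varphi$, $A$, and $B$ are assumed finite. Fix $\sigma>0$. Let $\mathcal P$ be the class of plants \eqref{sys}, of any dimension and with any $c$, such that $c^\top F\Sigma F^\top c=\sigma^2$ and
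\begin{equation*}
c^\top[A(\theta)\;\;B(\theta)]=\ell^\top+\varphi(\theta)^\top G
\end{equation*}
for some constant $\ell$ and $G$. With $z=(x,u)$, such a plant satisfies
\begin{equation}\label{row}
c^\top x^+=\ell^\top z+\varphi(\theta)^\top Gz+e,\qquad e\sim\mathcal N(0,\sigma^2).
\end{equation}

A \textit{back-off} is a continuous function $b:\RR^r\to\RR$ of at most linear growth. It defines the first-step constraint
\begin{equation}\label{first}
\ell^\top z+b(Gz)\le d .
\end{equation}
Two back-offs occur in \cite{psm}. The \textit{exact} chance constraint of its Problem~1 corresponds to the unique solution $b(y)$ of
\begin{equation}\label{exact}
\PP[\varphi(\theta')^\top y+e'>b(y)]=\varepsilon .
\end{equation}
This function is continuous, because $\E[\Phi((\varphi^\top y-t)/\sigma)]$ is continuous in $(y,t)$ and strictly decreasing in $t$. It has linear growth by Chebyshev's inequality. The \textit{Cantelli} approximation \cite{cal06}, used in Problems~2 and~3 of \cite{psm}, corresponds to
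\begin{equation}\label{cant}
b(y)=\kappa\sqrt{|y|^2+\sigma^2}
\end{equation}
with $\kappa=\sqrt{(1-\varepsilon)/\varepsilon}$.

\textbf{Problem 1 (SMPC with a reused prior):} Given the measured state $x$ and a horizon $N\ge2$, minimize
\begin{equation*}
\E\Big[\sum_{i=0}^{N-1}\big(\|\hat x_i\|_Q^2+\|\hat u_i\|_R^2\big)\Big]+V_f
\end{equation*}
over $\hat u_0$ and laws $\hat u_i=\pi_i(\hat x_i)$, $i\ge1$, subject to
\begin{equation*}
\hat x_{i+1}=A(\theta')\hat x_i+B(\theta')\hat u_i+Fw_i',\qquad \hat x_0=x,
\end{equation*}
to \eqref{first} with $z=(x,\hat u_0)$, and to one constraint on each $c^\top\hat x_i$, $2\le i\le N-1$.

Each later constraint may be any condition on the random variable $c^\top\hat x_i$ that holds once a large enough constant is subtracted from it. Exact and Cantelli constraints qualify. The laws $\pi_i$ may range over affine or over measurable functions. The prediction may be exact, or a Galerkin projection with affine laws on any PC basis that contains $1$ and $\varphi$. The terminal cost $V_f$ is the expectation of a nonnegative quadratic form in $\hat x_N$ or in its PC coefficients. The results hold for all of these variants.

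The input applied to \eqref{sys} is the $\hat u_0$ that minimizes the infimum of the cost over the later laws. This is the first element of an optimal policy whenever one exists. The quantity of interest is the \textit{closed-loop risk} $\PP[c^\top x_t>d]$. The prior is assumed correct throughout.

\section{Worst-case Closed-loop Risk}
\label{sec:risk}

\subsection{Upper bound}

For $f,y\in\RR^r$, define
\begin{align*}
\Psi(f,y)&:=\Phi\big((f^\top y-b(y))/\sigma\big),\\
b^*(f)&:=\sup_y\,\{f^\top y-b(y)\},
\end{align*}
and set
\begin{equation}\label{risk}
\psi(\theta):=\Phi\big(b^*(\varphi(\theta))/\sigma\big),\qquad \mathcal R(b):=\E[\psi(\theta)] .
\end{equation}

\textbf{Proposition 1:} For every plant in $\mathcal P$, every controller, and every $t\ge0$,
\begin{equation*}
\PP[\,z_t\text{ satisfies \eqref{first}},\ c^\top x_{t+1}>d\mid\theta\,]\le\psi(\theta).
\end{equation*}

\noindent Proof: By \eqref{row} and \eqref{first}, $c^\top x_{t+1}-d\le b^*(\varphi(\theta))+e_t$. The noise $e_t$ is independent of $\theta$. $\hfill\blacksquare$

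\subsection{Plants that approach the bound}

Let $\eta:\RR^r\to\RR^r$ be a polynomial map of degree at most $D$, where $D\ge1$. Put $\bar\varphi:=(1,\varphi)$ and choose a matrix $H$ with $H\bar\varphi^{\otimes D}=\eta(\varphi)$. Consider the single-input plant
\begin{subequations}\label{plant}
\begin{align}
v^+&=M(s+n)+\varphi(\theta)^\top Hm_D+u+e,\\
m_j^+&=\bar\varphi(\theta)\otimes m_{j-1},\quad 1\le j\le D,\label{chain}\\
s^+&=(1-\delta)s-(\delta\gamma/M)\,q_N,\\
q_1^+&=u,\qquad q_j^+=q_{j-1},\quad 2\le j\le N,\label{register}\\
n^+&=\tilde w,\qquad \tilde w\sim\mathcal N(0,\tau^2).
\end{align}
\end{subequations}
Here $m_0:=s$, the noises $e$ and $\tilde w$ are independent, $M>0$, and $\delta,\gamma\in(0,1)$. The constraint is $v\le d$. The \textit{reduced plant} is obtained by deleting $n$ and $q_1,\ldots,q_N$. It does not depend on $N$.

Both plants belong to $\mathcal P$. Their input matrix is constant, and $A(\theta)$ is affine in $\varphi(\theta)$. After the states are reordered, $A(\theta)$ is triangular with eigenvalues $0$ and $1-\delta$, so it is stable for every $\theta$. By \eqref{chain},
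\begin{equation}\label{yt}
y_t:=Hm_{D,t}=s_{t-D}\,\eta(\varphi(\theta)),\qquad t\ge D .
\end{equation}

Problem 1 is nonconvex in general, but on such plants its first input is explicit.

\textbf{Proposition 2:} Let $Q=I$ and $R=1$. Suppose that the constrained variable is a state $v$ that appears on the right-hand side of no state equation, and that
\begin{equation*}
v^+=\mu(x)+\varphi(\theta)^\top y(x)+u+e
\end{equation*}
with $\mu$ and $y$ linear. Suppose also that one of the following holds:
\begin{itemize}
\item[(a)] $u$ enters no other equation, and $\lambda:=1/2$;
\item[(b)] $u$ otherwise enters only the register \eqref{register}, of which only $q_N$ drives other states, $V_f=0$, and $\lambda:=1/(N+1)$.
\end{itemize}
Then Problem 1 is feasible at every state, and its input is
\begin{equation}\label{law}
u=\min\{-\lambda\mu(x),\ d-\mu(x)-b(y(x))\}.
\end{equation}

\noindent Proof: See Appendix A. $\hfill\blacksquare$

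The one-sided law \eqref{law} rectifies the noise $n$, and the slow state $s$ averages the result. A suitable gain $\gamma$ keeps $s$ close to $1$. The constraint is then active most of the time, and $y_t$ is close to $\eta(\varphi(\theta))$.

\textbf{Proposition 3:} Let $\mathcal S\subset\RR^r$ be compact, $\alpha>0$, $Q=I$, and $R=1$. Put $p_\eta(\theta):=\Psi(\varphi(\theta),\eta(\varphi(\theta)))$.
\begin{itemize}
\item[(i)] Let $N\ge2$ and $V_f=0$. There are $M,\delta,\gamma,\tau$ such that, for every initial state and every $\theta$ with $\varphi(\theta)\in\mathcal S$, the closed loop of \eqref{plant} is mean-square bounded and
\begin{equation*}
\liminf_{t\to\infty}\PP[v_t>d\mid\theta]\ge p_\eta(\theta)-\alpha .
\end{equation*}
\item[(ii)] Let $T\ge1$. There are $M,\delta$ such that the reduced plant with $s_0=1$ satisfies $\PP[v_t>d\mid\theta]\ge p_\eta(\theta)-\alpha$ whenever $D<t\le D+T$ and $\varphi(\theta)\in\mathcal S$. This holds for every $N\ge2$ and every $V_f$.
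\end{itemize}

\noindent Proof: See Appendix B. $\hfill\blacksquare$

Choosing $\eta$ to nearly maximize $\Psi$ gives the main result.

\textbf{Theorem 1 (Exact worst-case risk):} Fix the prior, $\varphi$, $\sigma$, $d$, a back-off $b$, and $\alpha>0$.
\begin{itemize}
\item[(i)] On every plant in $\mathcal P$ for which Problem 1 supplies an input at every state, $\PP[c^\top x_t>d\mid\theta]\le\psi(\theta)$ for all $\theta$ and $t\ge1$.
\item[(ii)] Let $N\ge2$, $Q=I$, $R=1$, and $V_f=0$. There is a single-input plant in $\mathcal P$, open-loop stable for all $\theta$, on which Problem 1 is feasible at every state and
\begin{equation*}
\liminf_{t\to\infty}\PP[c^\top x_t>d\mid\theta]\ge\psi(\theta)-\alpha
\end{equation*}
for every initial state and all $\theta$ in a set of probability at least $1-\alpha$. The closed loop is mean-square bounded for these $\theta$, and for all $\theta$ if $\varphi$ is bounded.
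\item[(iii)] Let $T\ge1$, $Q=I$, and $R=1$. There is a stable, always feasible, single-input plant in $\mathcal P$ with an initial state from which the lower bound $\psi(\theta)-\alpha$ holds during $T$ consecutive steps, for all $\theta$ in a set of probability at least $1-\alpha$. The same plant serves every $N\ge2$ and every $V_f$.
\end{itemize}
Hence, for every horizon, the supremum over $\mathcal P$ of the closed-loop risk of an always feasible controller is $\mathcal R(b)$. The supremum of its long-run time average is also $\mathcal R(b)$.

\noindent Proof: See Appendix C. $\hfill\blacksquare$

\textbf{Remark 1:} The loss of protection is not a truncation effect, since it also occurs with exact predictions. The dimension of the worst-case plant depends on $\alpha$ and, in (ii), on $N$. A particular plant may be much safer than $\mathcal R(b)$.

\section{Evaluation for Chance Constraints}
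\label{sec:cons}

\subsection{Cantelli approximation}

Let $K(\theta):=1+|\varphi(\theta)|^2$. Its reciprocal is the Christoffel function of the prior for the chosen basis \cite{nev86}.

\textbf{Corollary 1:} Let $b$ be \eqref{cant} with $\kappa^2=(1-\varepsilon)/\varepsilon$.
\begin{itemize}
\item[(i)] The worst-case risk at $\theta$ is
\begin{equation*}
\psi(\theta)=\begin{cases}\Phi\big(-\sqrt{1/\varepsilon-K(\theta)}\big),&K(\theta)\le1/\varepsilon,\\ 1,&K(\theta)>1/\varepsilon.\end{cases}
\end{equation*}
\item[(ii)] Over all laws of $\varphi$ with zero mean and identity covariance,
\begin{equation*}
\sup\mathcal R(b)=\min\Big\{1,\ \Phi(-\kappa)+\Phi(\kappa)\frac{r\varepsilon}{1-\varepsilon}\Big\}.
\end{equation*}
\item[(iii)] Let $\theta\in[-1,1]$ have density at most $L/(\pi\sqrt{1-\theta^2})$, and let $\varphi$ consist of its orthonormal polynomials of degrees $1,\ldots,r$. If $2r+1>4L/\varepsilon$, then $\psi\equiv1$, and the lower bounds of Theorem 1 can be made to hold for every $\theta\in[-1,1]$.
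\end{itemize}

\noindent Proof: See Appendix D. $\hfill\blacksquare$

Part (ii), a variant of the multivariate Chebyshev inequality \cite{mar60}, is the best prior-free guarantee for the controller of \cite{psm}. It exceeds $\varepsilon$ for every $r\ge1$. At the level $\varepsilon=0.05$ used there, it equals one for $r\ge19$. Part (iii) covers every bounded density on a compact interval, after rescaling. By (ii), the order $1/\varepsilon$ of the degree in (iii) cannot be reduced.

The computation behind (i) applies to \eqref{cant} with any $\kappa>0$. With $\xi\sim\mathcal N(0,1)$ independent of $\theta$, it gives
\begin{equation}\label{mix}
\mathcal R(b)=\tfrac12\PP[|\varphi|^2>\kappa^2]+\tfrac12\PP[|\varphi|^2+\xi^2>\kappa^2].
\end{equation}

\subsection{Exact chance constraint}

A natural way to reduce the conservatism of \eqref{cant} is to enforce \eqref{exact} instead. The outcome is governed by Tukey's half-space depth \cite{tuk75},
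\begin{equation*}
\operatorname{dep}(\theta):=\inf_y\PP[\varphi(\theta')^\top y\ge\varphi(\theta)^\top y\mid\theta].
\end{equation*}

\textbf{Corollary 2:} Let $b$ be given by \eqref{exact}.
\begin{itemize}
\item[(i)] If $\operatorname{dep}(\theta)<\varepsilon$, then $\psi(\theta)=1$. Otherwise $\psi(\theta)\le\varepsilon/\operatorname{dep}(\theta)$.
\item[(ii)] Suppose that the prior has no atoms and that the span of $1$ and $\varphi$ contains all polynomials of degree at most two. Then $\psi\equiv1$ and $\mathcal R(b)=1$ for every $\varepsilon\in(0,1)$.
\item[(iii)] Let $\varphi(\theta)=\theta\sim\mathcal N(0,I_r)$, $\varepsilon<1/2$, and $k:=\Phi^{-1}(1-\varepsilon)$. Then
\begin{equation*}
\mathcal R(b)=\tfrac12\PP[\chi_r^2>k^2]+\tfrac12\PP[\chi_{r+1}^2>k^2].
\end{equation*}
\end{itemize}

\noindent Proof: See Appendix E. $\hfill\blacksquare$

By (ii), one scalar parameter that enters quadratically removes every guarantee, however small $\varepsilon$ is. In (iii) the worst-case plants are affine in $\theta$, and the mixture is the one known from one-sided testing \cite{per69}. For $\varepsilon=0.05$ and $r=1,2,5,10$, its values are approximately $0.18$, $0.35$, $0.80$, and $0.99$.

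\subsection{Back-offs that are safe in closed loop}

Theorem 1 also identifies every back-off that repairs the guarantee.

\textbf{Corollary 3:} A back-off satisfies $\mathcal R(b)\le\varepsilon$ if and only if there is a Borel set $\mathcal C\subset\RR^r\times\RR$ with $\PP[(\varphi(\theta),e)\in\mathcal C]\ge1-\varepsilon$ and
\begin{equation}\label{robust}
b(y)\ge\sup_{(f,\bar e)\in\mathcal C}\{f^\top y+\bar e\},\qquad\forall y\in\RR^r .
\end{equation}

\noindent Proof: The largest set that satisfies \eqref{robust} is the closed set $\{(f,\bar e):\bar e\le-b^*(f)\}$. By \eqref{risk}, its probability is $1-\mathcal R(b)$. $\hfill\blacksquare$

Thus a back-off that is safe on all of $\mathcal P$ must enforce the constraint robustly on one fixed set of probability at least $1-\varepsilon$. Unlike a chance constraint, it cannot discard different outcomes at different states.

The price can be quantified. If $b(y)\le k|y|+k_0$ for all $y$, with $k\ge0$, then $b^*(f)=+\infty$ for $|f|>k$. Safety therefore requires $\PP[|\varphi|>k]\le\varepsilon$. Conversely, by \eqref{mix}, the back-off \eqref{cant} is safe when $\PP[|\varphi|^2+\xi^2>\kappa^2]\le\varepsilon$. For $\varphi\sim\mathcal N(0,I_r)$ and fixed $\varepsilon$, the smallest safe slope is thus $(1+o(1))\sqrt r$ as $r\to\infty$. The slope that suffices for a single prediction does not depend on $r$.

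\section{Case Study: Two Plants with One Parameter}
\label{sec:case}

In the Van de Vusse example of \cite{psm}, the parameter enters the first row of $A$, whereas the constraint is on the second state. The constrained row is deterministic, so $r=0$. Proposition 1 bounds the risk at every step $t\ge1$ by $\Phi(-\sqrt{19})\approx6.5\cdot10^{-6}$. That example cannot display the effect studied here.

Now let $\theta$ be uniform on $[-1,1]$, and consider the nilpotent four-state plant
\begin{align*}
v^+&=(8-\theta^2)s+2\theta m+u+e,\\
m^+&=\theta n,\qquad s^+=n,\qquad n^+=\tilde w,
\end{align*}
with $\tilde w\sim\mathcal N(0,\tau^2)$ and $\sigma=d=1$. Apply Problem 1 with $Q=I$, $R=1$, and the exact chance constraint on $v$ at a level $\varepsilon\le1/2$. By Proposition 2(a), the input depends on neither $N$ nor $V_f$.

For $t\ge2$, $m_t=\theta s_t$ and $s_t\sim\mathcal N(0,\tau^2)$. The true and predicted next values of $v$ are then
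\begin{align*}
v^+&=u+(8+\theta^2)s+e,\\
\hat v_1&=u+(8+\theta^2)s-s(\theta'-\theta)^2+e' .
\end{align*}
Whenever $s>0$, the true plant is the worst plant in the prior, whatever its parameter is.

Choose $k$ with $\Phi(-k)\le\varepsilon/2$, and suppose $s\ge8k/\varepsilon^2$, which implies $s\ge6$. Let $\beta$ be the $(1-\varepsilon)$-quantile of $e'-s(\theta'-\theta)^2$. Then $\beta\ge-4s$, because $(\theta'-\theta)^2\le4$ and $\varepsilon\le1/2$. Also $\beta\le-k$, because
\begin{multline*}
\PP[e'-s(\theta'-\theta)^2>-k]\\
\le\PP[|\theta'-\theta|<\varepsilon/2]+\PP[e'>k]\le\varepsilon .
\end{multline*}
The constraint reads $u\le1-(8+\theta^2)s-\beta$. This bound is at most $1-4s$, which is at most the unconstrained minimizer $-23s/6$. The constraint is therefore active, and $v^+=1-\beta+e\ge1+k+e$. Consequently,
\begin{equation*}
\PP[v_t>1\mid\theta]\ge\Phi(k)\,\Phi\Big(-\frac{8k}{\varepsilon^2\tau}\Big)
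\end{equation*}
for all $t\ge3$, all $\theta\in[-1,1]$, and all horizons. For any such $\varepsilon$, the right-hand side is arbitrarily close to $1/2$ when $k$ and then $\tau$ are large.

\section{Conclusions}

The worst-case closed-loop risk of SMPC with a reused parameter prior has been determined for a half-space constraint and unconstrained inputs. It can equal one even though the predictions are exact, the controller is always feasible, and the closed loop is mean-square bounded. Among back-offs, only robust ones guarantee the intended risk on the whole plant class. The lower bounds do not apply to schemes that update the prior, or that do not restart their predictions from the measured state.

\appendix

\subsection{Proof of Proposition 2}

For constant inputs, $\hat v_{i+1}$ equals $\hat u_i$ plus a random variable that does not depend on $\hat u_i,\hat u_{i+1},\ldots$ Choosing $\hat u_0,\hat u_1,\ldots$ sufficiently negative, in this order, gives a feasible policy of finite cost.

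Take any policy and add a constant $\Delta$ to $\hat u_0$. For $1\le i\le N$, the vector $a_i:=A(\theta)^{i-1}B$ does not depend on $\theta$. In case (a), $a_1$ is the unit vector of $v$ and $a_i=0$ for $i\ge2$. In case (b), the unit vector of $q_i$ is added to $a_i$. Replace $\pi_i(\cdot)$ by $\pi_i(\cdot-\Delta a_i)$, which preserves the policy class. By induction, $\hat x_i$ changes by $\Delta a_i$, and the random variables $\hat u_i$, $i\ge1$, do not change. The same holds in the Galerkin model, because the columns of $A$ involved are constant.

This operation is invertible, and it leaves the constraints for $i\ge2$ unchanged. It also leaves $V_f$ unchanged, since $a_N=0$ in case (a) and $V_f=0$ in case (b). The only cost terms that change are $\hat u_0^2$,
\begin{equation*}
\E[\hat v_1^2]=(\mu(x)+\hat u_0)^2+|y(x)|^2+\sigma^2,
\end{equation*}
and, in case (b), the $N-1$ register terms equal to $\hat u_0^2$. The infimum over the later laws is therefore
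\begin{equation*}
(\lambda^{-1}-1)\hat u_0^2+(\mu(x)+\hat u_0)^2
\end{equation*}
plus a finite number that does not depend on $\hat u_0$. Minimizing over $\hat u_0\le d-\mu(x)-b(y(x))$ gives \eqref{law}. $\hfill\blacksquare$

\subsection{Proof of Proposition 3}

All probabilities are conditional on a fixed $\theta$ with $\varphi(\theta)\in\mathcal S$. By linear growth, there is $C>0$ such that
\begin{equation}\label{growth}
|b(s\eta(f))-d|\le C(1+|s-1|),\quad\forall s\in\RR,\ f\in\mathcal S .
\end{equation}
By uniform continuity, there is $\omega\in(0,1/4]$ such that $\Psi(f,s\eta(f))\ge\Psi(f,\eta(f))-\alpha/3$ whenever $f\in\mathcal S$ and $|s-1|\le\omega$. Take $M\ge8C$.

\textit{Step 1: Violation when $s$ is near one.} For $t\ge D$, let
\begin{equation*}
\mathcal E_t:=\{|s_t-1|\le\omega,\ |s_{t-D}-1|\le\omega,\ n_t\ge-1/4\},
\end{equation*}
with $n_t:=0$ for the reduced plant. On $\mathcal E_t$, $\mu(x_t)=M(s_t+n_t)\ge M/2$. Since $\lambda\le1/2$, \eqref{yt} and \eqref{growth} give
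\begin{equation*}
(1-\lambda)\mu(x_t)\ge M/4\ge2C\ge d-b(y_t).
\end{equation*}
The second term of \eqref{law} is therefore the minimum, and
\begin{equation*}
v_{t+1}-d=\varphi(\theta)^\top y_t-b(y_t)+e_t .
\end{equation*}
Since $e_t$ is independent of the past,
\begin{equation}\label{viol}
\PP[v_{t+1}>d]\ge p_\eta(\theta)-\alpha/3-\PP[\mathcal E_t^c].
\end{equation}
For the reduced plant, $s_t=(1-\delta)^t$. With $\delta:=\omega/(D+T)$, the event $\mathcal E_t$ is certain for $D\le t<D+T$. This proves (ii).

\textit{Step 2: The recursion for $s$.} For (i), choose $\tau>0$ with $\PP[\tilde w<-1/4]\le\alpha/3$. Define
\begin{equation*}
h(a):=\max\{\lambda a,a\},\qquad\bar h(s):=\E[h(s+\tilde w)].
\end{equation*}
Both functions are $1$-Lipschitz. Moreover $\bar h(1)>1$, because $h(a)\ge a$ with strict inequality for $a<0$. Set $\gamma:=1/\bar h(1)<1$. This number depends on neither $M$ nor $\delta$.

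Write $\Delta_t:=s_t-1$. By \eqref{law}, \eqref{yt}, and \eqref{growth}, for $t\ge D$,
\begin{equation*}
-\frac{u_t}{M}=h(s_t+n_t)+\rho_t,\qquad|\rho_t|\le\frac CM(1+|\Delta_{t-D}|).
\end{equation*}
Let $\zeta_t:=h(s_t+n_t)-\bar h(s_t)$ for $t\ge1$. The variable $n_t$ is independent of $(s_t,\zeta_1,\ldots,\zeta_{t-1})$. Hence the $\zeta_t$ have zero mean and are uncorrelated. Also $\E[\zeta_t^2]\le\tau^2$, since a $1$-Lipschitz map does not increase variance.

For $t\ge t_0:=N+D$, one has $q_{N,t}=u_{t-N}$. Using $\gamma\bar h(1)=1$,
\begin{multline}\label{rec}
\Delta_{t+1}=(1-\delta)\Delta_t\\
+\delta\gamma\big(\bar h(s_{t-N})-\bar h(1)+\rho_{t-N}+\zeta_{t-N}\big).
\end{multline}

\textit{Step 3: Concentration of $s$.} Let $\|X\|:=\E[X^2]^{1/2}$. Put $Z_t:=0$ for $t\le t_0$, and
\begin{equation*}
Z_{t+1}:=(1-\delta)Z_t+\delta\gamma\zeta_{t-N},\qquad t\ge t_0 .
\end{equation*}
Then $\|Z_t\|^2\le\delta^2\tau^2/(1-(1-\delta)^2)\le\delta\tau^2$. Let $\nu_t:=\|\Delta_t-Z_t\|$, which is finite because \eqref{law} has linear growth. Take $M$ so large that $\bar\gamma:=\gamma+C/M<1$. From \eqref{rec} and $\|\Delta_k\|\le\nu_k+\tau\sqrt\delta$,
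\begin{align*}
\nu_{t+1}&\le(1-\delta)\nu_t+\delta\gamma\|\Delta_{t-N}\|+\frac{\delta C}{M}(1+\|\Delta_{t-t_0}\|)\\
&\le\big(1-\delta(1-\bar\gamma)\big)\max_{t-t_0\le k\le t}\nu_k+\delta\Big(\tau\sqrt\delta+\frac CM\Big).
\end{align*}
Put $\nu_*:=(\tau\sqrt\delta+C/M)/(1-\bar\gamma)$. By induction, $\nu_t\le\max\{\nu_0,\ldots,\nu_{t_0},\nu_*\}$ for all $t$. Taking upper limits in the last inequality then gives $\limsup_t\nu_t\le\nu_*$. Hence $\limsup_t\|\Delta_t\|\le2\nu_*$.

In particular, $s_t$ is mean-square bounded. So are the other states, by \eqref{plant} and \eqref{law}. Chebyshev's inequality gives
\begin{equation*}
\limsup_{t\to\infty}\PP[\mathcal E_t^c]\le\frac\alpha3+\frac{8\nu_*^2}{\omega^2}.
\end{equation*}
The number $\nu_*$ depends on neither $\theta$ nor the initial state, and it tends to zero as $M\to\infty$ and $\delta\to0$. Choose $M$ and $\delta$ such that $8\nu_*^2/\omega^2\le\alpha/3$. Then (i) follows from \eqref{viol}. $\hfill\blacksquare$

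\subsection{Proof of Theorem 1}

Part (i) follows from Proposition 1. Let $y^1,y^2,\ldots$ be dense in $\RR^r$. Since $b$ is continuous, $\Phi(b^*(f)/\sigma)=\sup_k\Psi(f,y^k)$. Let $\eta_0(f)$ be the first $y^k$ whose value is within $\alpha/3$ of this supremum. The map $\eta_0$ is Borel measurable.

By Lusin's theorem, $\eta_0$ is continuous on a compact set $\mathcal S_0$ with $\PP[\varphi\in\mathcal S_0]\ge1-\alpha$. By the Stone--Weierstrass theorem and the continuity of $\Psi$, there is a polynomial map $\eta$ with
\begin{equation*}
\Psi(f,\eta(f))\ge\Psi(f,\eta_0(f))-\alpha/3,\qquad\forall f\in\mathcal S_0 .
\end{equation*}
Thus $p_\eta(\theta)\ge\psi(\theta)-2\alpha/3$ when $\varphi(\theta)\in\mathcal S_0$. Apply Proposition 3 with tolerance $\alpha/3$ and a compact set $\mathcal S\supseteq\mathcal S_0$, chosen to contain the range of $\varphi$ if that range is bounded. Together with Proposition 2, this proves (ii) and (iii).

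By Fatou's lemma, the plant in (ii) satisfies $\liminf_t\PP[c^\top x_t>d]\ge\mathcal R(b)-2\alpha$. Since $\alpha$ is arbitrary, the final assertions follow from this bound and (i). $\hfill\blacksquare$

\subsection{Proof of Corollary 1}

(i) For $|f|\le\kappa$, the Cauchy--Schwarz inequality gives
\begin{equation*}
f^\top y+\sigma\sqrt{\kappa^2-|f|^2}\le\kappa\sqrt{|y|^2+\sigma^2}.
\end{equation*}
If $|f|<\kappa$, equality holds at $y=\sigma f/\sqrt{\kappa^2-|f|^2}$. If $|f|=\kappa$, the gap tends to zero along $y=tf$ as $t\to\infty$. Hence $b^*(f)=-\sigma\sqrt{\kappa^2-|f|^2}$. For $|f|>\kappa$ and $y=tf$ with $t>0$,
\begin{equation}\label{ray}
f^\top y-b(y)\ge t|f|(|f|-\kappa)-\kappa\sigma,
\end{equation}
so $b^*(f)=+\infty$. Since $\kappa^2-|\varphi|^2=1/\varepsilon-K$, part (i) follows. So does \eqref{mix}, because $\Phi(-a)=\frac12\PP[\xi^2>a^2]$ for $a\ge0$.

(ii) The function $a\mapsto\Phi(-\sqrt{\kappa^2-a})$ has an increasing derivative on $[0,\kappa^2)$, so it is convex on $[0,\kappa^2]$. At both endpoints it is at most $\Phi(-\kappa)+\Phi(\kappa)a/\kappa^2$. This affine function exceeds one for $a>\kappa^2$. Therefore
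\begin{equation*}
\psi\le\Phi(-\kappa)+\Phi(\kappa)|\varphi|^2/\kappa^2,
\end{equation*}
and $\E[|\varphi|^2]=r$ gives the upper bound.

For the converse, take $k>0$ with $k^2>\max\{\kappa^2,r\}$. Let $\varphi=\theta$ equal each of the $2r$ signed coordinate vectors of length $k$ with probability $1/(2k^2)$, and zero otherwise. This law has zero mean and identity covariance, and $\mathcal R(b)=\Phi(-\kappa)+\Phi(\kappa)r/k^2$. Let $k^2$ decrease to $\max\{\kappa^2,r\}$.

(iii) By the Cauchy--Schwarz inequality, $K(\theta)$ is the maximum of $P(\theta)^2/\E[P^2]$ over nonzero polynomials of degree at most $r$. Hence $K\ge K_0/L$, where $K_0$ is the corresponding function for the arcsine law:
\begin{equation*}
K_0(\cos a)=1+2\sum_{j=1}^r\cos^2(ja)=\frac{2r+1}2+\frac{\sin((2r+1)a)}{2\sin a}.
\end{equation*}
For $a\in[0,\pi]$, the last term can be negative only if $a$ is at least $\pi/(2r+1)$ away from both endpoints. There $\sin a\ge2/(2r+1)$. Thus $K\ge(2r+1)/(4L)>1/\varepsilon$ on $[-1,1]$, and $\min|\varphi|>\kappa$. By \eqref{ray}, the maps $\eta(f)=tf$ give $p_\eta\to1$ uniformly as $t\to\infty$. Proposition 3 with $\mathcal S=\varphi([-1,1])$ completes the proof. $\hfill\blacksquare$

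\subsection{Proof of Corollary 2}

Fix $\theta$, and write $f:=\varphi(\theta)$ and $\varphi':=\varphi(\theta')$.

(i) Suppose that $\PP[(\varphi'-f)^\top y\ge0]<\varepsilon$ for some $y$. For every $\Lambda>0$, dominated convergence gives
\begin{equation*}
\limsup_{t\to\infty}\PP[t(\varphi'-f)^\top y+e'>-\Lambda]<\varepsilon .
\end{equation*}
By \eqref{exact}, $b(ty)\le tf^\top y-\Lambda$ for large $t$. Hence $b^*(f)=+\infty$. On the other hand, independence gives, for every $y$,
\begin{align*}
\varepsilon&\ge\PP[(\varphi'-f)^\top y\ge0]\;\PP[e'>b(y)-f^\top y]\\
&\ge\operatorname{dep}(\theta)\,\Psi(f,y).
\end{align*}
Taking the supremum over $y$ proves the second claim.

(ii) There is a $y$ such that $\varphi(\theta')^\top y+|\theta'-\theta|^2$ does not depend on $\theta'$. For this $y$, $(\varphi'-f)^\top y\ge0$ holds only if $\theta'=\theta$, which has probability zero. Thus $\operatorname{dep}(\theta)=0$, and (i) applies.

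(iii) Here $\varphi'^\top y+e'\sim\mathcal N(0,|y|^2+\sigma^2)$. The exact back-off is therefore \eqref{cant} with $\kappa=k$, and the claim is \eqref{mix}. $\hfill\blacksquare$

\end{document}
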